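\documentclass{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}

\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
\newtheorem{corollary}[definition]{Corollary:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark:}}
{\theorembodyfont{\rmfamily}\newtheorem{example}[definition]{Example:}}

\newenvironment{proof}
  {{\bf Proof:}}
  {\qquad \hspace*{\fill} $\Box$\par\medskip}

\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\mult}{\operatorname{mult}}
\newcommand{\cyl}{\operatorname{cyl}}
\newcommand{\crs}{\operatorname{cr}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\DC}{\mathcal{D}}
\newcommand{\XC}{\mathcal{X}}
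\newcommand{\R}{\mathbb{R}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\rinv}{r_{\mathrm{inv}}}
\newcommand{\hinv}{h_{\mathrm{inv}}}
\newcommand{\hout}{h_{\mathrm{inv,out}}}
\newcommand{\htop}{h_{\mathrm{top}}}

\begin{document}

\title{Affine systems on Lie groups and the strict invariance entropy of tame sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract. }For an affine system on a connected Lie group we study the data rate needed to keep the state exactly inside a compact set $Q$ that is subanalytic or, more generally, definable in $\R_{\mathrm{an,exp}}$. We prove that the strict invariance entropy of $Q$ is either infinite or equal to the outer invariance entropy. If $Q$ has interior points, the finite value is therefore the sum of the positive real parts of the eigenvalues of the derivation $\DC^*$ of the drift. No controllability or hyperbolicity is assumed, and all measurable controls with values in the control range are allowed. The statement fails for general convex bodies, already for a linear system on $\R^4$. The proof also shows that piecewise isometries with finitely many bounded subanalytic pieces have zero entropy in every dimension.

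\section{Introduction}

The invariance entropy of Colonius and Kawan \cite{CK}, a relative of the feedback entropy of \cite{NEMM}, comes in two versions. The strict entropy $\hinv(K,Q)$ is the growth rate of the number of controls needed to keep all trajectories from $K$ inside $Q$. For $K=Q$ it is written $\hinv(Q)$, and it is the infimal data rate of a feedback loop that makes $Q$ invariant \cite{Ka3}. The outer entropy $\hout(K,Q)$ lets the trajectories leave $Q$ by a small amount. It is only a lower bound for the strict one, but it is much easier to compute. Extending \cite{CK} and \cite{DS1}, Da Silva \cite{DS2} proved that for an affine system on a Lie group, with $Q$ compact and $K$ of positive measure, it equals the sum $\Lambda$ of the positive real parts of the eigenvalues of a derivation $\DC^*$.

The strict entropy has been computed or bounded in terms of eigenvalues and Lyapunov exponents for control sets: see \cite{Ka2} for linear systems, \cite{DSK} for hyperbolic control sets and \cite{CCS} for linear systems on Lie groups. The upper bounds there use controllability to steer the state away from the boundary of $Q$. For general sets, Kawan \cite[Open Question 2.1.15]{Ka1} asked whether the two entropies agree as soon as the strict one is finite. Yao \cite{Yao} recently gave a counterexample, with a nonlinear system and with sets $K\neq Q$ built on a Cantor set.

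In this paper we give a positive answer for affine systems on connected Lie groups, when $Q$ is compact and tame and the entropy of $Q$ itself is finite. Tame sets include polytopes, ellipsoids and all compact subanalytic sets. We show in Theorem \ref{main} that for such systems and sets
$$\hinv(Q)<\infty\quad\Longrightarrow\quad \hinv(K,Q)=\hout(K,Q)\;\mbox{ for every compact }K\subset Q.$$
In particular, if $Q$ has interior points and can be made invariant at some finite data rate, then it can be made invariant at every rate above $\Lambda$, even if trajectories are forced to run along its boundary. This seems to be new also for linear systems on $\R^d$. Three examples show that the conclusion fails if one drops the tameness of $Q$, or the right invariance of the control vector fields, or if one assumes only that $\hinv(K,Q)$ is finite.

The obstacle is that nearby states may need different controls, so the discontinuities of a feedback could create entropy that the drift does not. Buzzi \cite{Bu1} measured this effect by the multiplicity entropy. It vanishes for piecewise isometries, and for conformal piecewise affine maps, whose pieces are polytopes (\cite{Bu2}, \cite{KR}; see \cite{GH} for the plane), and it can be positive for piecewise affine contractions \cite{KR}. We prove that it vanishes on any Lie group if the pieces are tame and all branches are translates of one automorphism. This is the form of the solutions of an affine system. As a by-product, Buzzi's theorem on piecewise isometries extends to curved tame pieces in any homogeneous Riemannian manifold.

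The paper is organized as follows. Section 2 recalls affine systems, the two entropies and the facts on tame sets that we use. Section 3 bounds the multiplicity entropy. In Section 4 we deal with measurable controls, which need not produce tame pieces: we show that for every time horizon $Q$ splits into tame sets, each served by a number of controls independent of the horizon. Section 5 contains the upper and lower bounds, the main theorem and the examples.

\section{Preliminaries}

This section fixes the notation. More on affine systems can be found in \cite{DS2}, on invariance entropy in \cite{Ka3} and on o-minimal geometry in \cite{vdD}.

\subsection{Affine Systems}

Let $G$ be a connected Lie group with Lie algebra $\fg$, left invariant Riemannian distance $\varrho$ and left Haar measure $d_G$. An {\bf affine system} on $G$ has the form
\begin{equation}
\label{system}
\dot g(t)=F(g(t))+\sum_{j=1}^m u_j(t)X_j(g(t)),\qquad F=\XC^*+Y,
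\end{equation}
where $Y,X_1,\ldots,X_m$ are right invariant and the flow $\psi^*_t$ of $\XC^*$ consists of automorphisms. The set $\UC$ of controls consists of all measurable functions with values in a nonempty compact convex set $\Omega\subset\R^m$. The derivation $\DC^*$ is given by $(d\psi^*_t)_e=\rme^{t\DC^*}$, and we put
$$\Lambda:=\sum_{\lambda_{\DC^*}>0}\lambda_{\DC^*},$$
where $\lambda_{\DC^*}$ runs over the real parts of its eigenvalues, with multiplicity. By Section 3 of \cite{DS2} the solutions satisfy
\begin{equation}
\label{solution}
\phi(t,g,u)=\phi(t,e,u)\,\psi^*_t(g).
\end{equation}

Let $\hG=G\rtimes\R$, with product $(a,s)(b,t)=(a\psi^*_s(b),s+t)$. It acts analytically on $G$ by $(a,s)g=a\psi_s^*(g)$. With $c_u(t):=(\phi(t,e,u),t)$, equation (\ref{solution}) reads $\phi(t,g,u)=c_u(t)g$. The curve $c_u$ starts at the identity and solves $\dot c=V_{u(t)}(c)$, where
$$V_v(a,s):=\Bigl(F(a)+\sum_jv_jX_j(a),\,1\Bigr),\qquad v\in\Omega.$$
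The flow of $V_v$ is the left translation by $c_v(t)$, so $V_v$ is right invariant on $\hG$.

\subsection{Strict and Outer Invariance Entropy}

Let $Q\subset G$ be nonempty and compact. For $K\subset Q$ and $\tau\geq0$, let $\rinv(\tau,K,Q)$ be the least number of controls, possibly $0$ or $\infty$, such that each $g\in K$ satisfies $\phi([0,\tau],g,u)\subset Q$ for one of them. Replacing $Q$ by its $\varepsilon$-neighborhood gives $\rinv(\tau,\varepsilon,K,Q)$. For nonempty compact $K$, the {\bf strict} and the {\bf outer invariance entropy} are
$$\hinv(K,Q):=\limsup_{\tau\to\infty}\frac1\tau\ln\rinv(\tau,K,Q),$$
$$\hout(K,Q):=\lim_{\varepsilon\searrow0}\limsup_{\tau\to\infty}\frac1\tau\ln\rinv(\tau,\varepsilon,K,Q).$$
Clearly $\hout\leq\hinv$. The number $\rinv(\tau,Q,Q)$ is nondecreasing and submultiplicative in $\tau$, so
\begin{equation}
\label{rate}
\hinv(Q):=\hinv(Q,Q)=\inf_{\tau>0}\frac1\tau\ln\rinv(\tau,Q,Q).
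\end{equation}
This is the infimal data rate of a controller that receives one symbol in each sampling period and keeps the state in $Q$ forever. It is finite if, and only if, $\rinv(1,Q,Q)<\infty$.

The pair $(K,Q)$ is {\bf admissible} if every point of $K$ can be kept in $Q$ for all positive times. This is automatic when $\hinv(Q)<\infty$. Theorem 4.2 of \cite{DS2} states that
\begin{equation}
\label{dasilva}
\hout(K,Q)=\Lambda\quad\mbox{ if $(K,Q)$ is admissible and }d_G(K)>0.
\end{equation}

We also need Bowen's entropy \cite{Bo}. Let $s(\tau,\delta,K)$ be the least size of a set $S\subset K$ such that for each $g\in K$ some $g'\in S$ has $\varrho(\psi_t^*(g),\psi_t^*(g'))<\delta$ for all $t\in[0,\tau]$. Then
$$\htop(\psi^*,K):=\lim_{\delta\searrow0}\limsup_{\tau\to\infty}\frac1\tau\ln s(\tau,\delta,K).$$
For a single automorphism the definition is the same, with integer times.

\subsection{Tame Sets}

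{\bf Definable} will mean definable in $\R_{\mathrm{an,exp}}$, the real field with the exponential function and the restrictions of analytic functions to compact boxes. This structure is o-minimal and has analytic cell decomposition \cite{vdDM}. We regard an analytic manifold as a closed analytic submanifold of a Euclidean space, and call a subset {\bf tame} if it is bounded and definable. An analytic map is definable on every definable set with compact closure in its domain, so the notion does not depend on the embedding. Relatively compact subanalytic sets are tame.

We use freely the basic facts from \cite{vdD}: cell decomposition, definable choice and the properties of dimension. In particular, definable sets and maps are Borel, and a definable set is a finite union of definable analytic submanifolds. The boundary of a definable subset of $\R^n$, and the set of discontinuities of a definable function on it, have dimension less than $n$. A set of negative dimension is empty.

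A family of sets $(C_\theta)$ is definable if $\{(\theta,x);\ x\in C_\theta\}$ is definable. A set $R$ {\bf crosses} a set $C$ if $C\cap R$ and $C\setminus R$ are both nonempty. We need three further results.

\begin{itemize}
\item[(T1)] For a definable family of subsets of $\R^n$ there is $b$ such that any $N\geq2$ members generate a Boolean algebra with at most $N^b$ atoms (\cite{vdD}, Chapter 5).

\item[(T2)] Let $(R_{i,g})_{g\in B}$, $1\leq i\leq k$, be definable families of subsets of $\R^n$. There are an integer $s$ and finitely many definable families of subsets of $\R^n$, indexed by $B^s$, with the following property. For every nonempty finite $S\subset B$, the members with index in $S^s$ that are crossed by no $R_{i,g}$ with $g\in S$ cover $\R^n$. This is the distal cell decomposition (\cite{CS}, Theorem 21; \cite{CGS}, Section 2).

\item[(T3)] Consider a definable family of nonempty compact subsets of a fixed box, all of dimension at most $d$. Every Hausdorff limit of a sequence of its members is definable and has dimension at most $d$ (\cite{vdD2}; see also \cite{LS}).
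\end{itemize}

\section{Piecewise Affine Maps on Lie Groups}

In this section $G$ is any second countable Lie group with a compatible left invariant metric, $\psi$ is an automorphism of $G$ and $A=(d\psi)_e$. We fix tame sets $P_1,\ldots,P_k\subset G$ such that {\it each point lies in at most $\kappa\geq1$ of them}, and maps
$$T_i(g)=a_i\psi(g),\qquad a_i\in G,\quad 1\leq i\leq k.$$
We write $w_i^j=(w_i,\ldots,w_j)$. For a word $w=w_0^{n-1}$ let $T_w=T_{w_{n-1}}\circ\cdots\circ T_{w_0}$. This is a left translate of $\psi^n$, so
\begin{equation}
\label{error}
T_w(g\exp\xi)=T_w(g)\exp(A^n\xi),\qquad \xi\in\fg.
\end{equation}
The {\bf cylinder} of $w$ is
$$[w]:=\{g\in G;\ T_{w_0^{j-1}}(g)\in P_{w_j}\mbox{ for }0\leq j<n\}.$$
Let $\mult(n)$ be the largest number of words of length $n$ whose cylinders have a common point in their closures, or $1$ if all these cylinders are empty. If $g\in\overline{[ww']}$, then $g\in\overline{[w]}$ and $T_w(g)\in\overline{[w']}$. Hence $\mult$ is submultiplicative. We will show that its growth rate is at most $\ln\kappa$.

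The idea is that, by (\ref{error}), a small displacement $\xi$ evolves independently of the word. Seen through tame sets, its evolution has zero entropy, so it cannot keep tracking the random part of the orbit.

\subsection{Two Lemmas}

Let $B=\bigcup_i\overline{P_i}$ and let $W$ be the closed unit ball of a Euclidean norm on $\fg$. For $g\in B$ and $C\subset\fg$ put
$$R_{i,g}:=\{\xi\in W;\ g\exp\xi\in P_i\},\qquad \crs(C):=\{g\in B;\ \mbox{some }R_{i,g}\mbox{ crosses }C\}.$$
The first lemma is a version for measures of the cutting lemma of \cite{CGS}, proved by the sampling method of Clarkson and Shor \cite{ClSh}. A related approximation theorem is in \cite{AN}.

\begin{lemma}
\label{cutting}
There is a definable family $(C_\theta)$ of subsets of $\fg$ with the following property. For each $\varepsilon\in(0,1)$ there is $M$ such that, for every Borel probability measure $\nu$ on $B$, one can find $\theta_1,\ldots,\theta_M$ with
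$$\bigcup_{l=1}^MC_{\theta_l}=\fg\qquad\mbox{and}\qquad\nu(\crs(C_{\theta_l}))\leq\varepsilon\ \mbox{ for all }l.$$
\end{lemma}

\begin{proof}
Merge the families given by (T2), say $q$ in number, into one. Choose $N>s$ with $qN^s(1-\varepsilon)^{N-s}<1$, put $M=qN^s$, and draw $N$ independent points with law $\nu$. A choice of a family and of $s$ sample indices determines a set $C$. Conditioning on the chosen points, we see that the event that $\nu(\crs(C))>\varepsilon$ and no sample point lies in $\crs(C)$ has probability at most $(1-\varepsilon)^{N-s}$. So for some sample none of these $M$ events occurs. By (T2), the sets $C$ for which $\crs(C)$ misses this sample cover $\fg$. We list them, with repetitions if necessary.
\end{proof}

Now let $\sigma$ be an invertible measure preserving map of a standard probability space. We write $H$ for entropy and $I$ for mutual information. The {\bf Pinsker algebra} $\Pi$ is the largest invariant $\sigma$-algebra of zero entropy. Let $\alpha_0$ be a finite valued random variable and $\alpha_j=\alpha_0\circ\sigma^j$. We use two classical facts (see \cite{Gl}). First, the tail algebra of $(\alpha_j)_{j\leq0}$ is contained in $\Pi$. Second, by Pinsker's formula for $\sigma^s$,
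$$\beta_s:=H(\alpha_0\,|\,\alpha_{-s},\alpha_{-2s},\ldots,\Pi)=H(\alpha_0\,|\,\alpha_{-s},\alpha_{-2s},\ldots).$$
The next lemma is a finite form of the known fact that a system is independent of zero entropy systems over its Pinsker factor.

\begin{lemma}
\label{pinsker}
If $\Xi_n$ are finite valued random variables with $H(\Xi_n|\Pi)=o(n)$, then $\sum_{j=0}^{n-1}I(\alpha_j;\Xi_n|\Pi)=o(n)$.
\end{lemma}

\begin{proof}
Fix $s\geq1$ and let $J$ be a residue class modulo $s$ in $\{0,\ldots,n-1\}$. By the chain rule,
$$\sum_{j\in J}H(\alpha_j|\Xi_n,\Pi)\geq H((\alpha_j)_{j\in J}|\Pi)-H(\Xi_n|\Pi)\geq|J|\beta_s-H(\Xi_n|\Pi).$$
Summing over the classes gives
$$\sum_{j=0}^{n-1}I(\alpha_j;\Xi_n|\Pi)\leq n\bigl(H(\alpha_0|\Pi)-\beta_s\bigr)+sH(\Xi_n|\Pi).$$
By the second fact, $\beta_s\geq H(\alpha_0|(\alpha_j)_{j\leq-s})$. As $s\to\infty$ the right side tends to the entropy of $\alpha_0$ given the tail, which is at least $H(\alpha_0|\Pi)$. Divide by $n$, let $n\to\infty$ and then $s\to\infty$.
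\end{proof}

\subsection{The Multiplicity Entropy}

Let $\Sigma$ be the set of sequences $(g_j,w_j)_{j\in\mathbb{Z}}$ in $B\times\{1,\ldots,k\}$ such that
$$g_{j+1}=T_{w_j}(g_j)\quad\mbox{ and }\quad g_j\in\overline{[w_j^{j+n-1}]}\qquad\mbox{for all }j\in\mathbb{Z},\ n\geq1.$$
It is compact and invariant under the shift $\sigma$.

\begin{proposition}
\label{measure}
Every invariant probability measure $\mu$ on $\Sigma$ satisfies
$$\inf_{n\geq1}\frac1nH(w_0^{n-1}|g_0)\leq\ln\kappa.$$
\end{proposition}

\begin{proof}
Let $y_0$ be a Borel map into a standard Borel space that generates $\Pi$ modulo null sets. Each $y_j=y_0\circ\sigma^j$ generates $\Pi$ as well. Let $\nu_y$ be the law of $g_0$ given $y_0=y$. Fix $\varepsilon\in(0,1)$ and take $M$ from Lemma \ref{cutting}. The set of $(y,\theta_1,\ldots,\theta_M)$ satisfying the conclusion of that lemma for $\nu_y$ is Borel. By the Jankov--von Neumann theorem (\cite{Ke}, Theorem 18.1) we can therefore choose the $\theta_l(y)$ measurably. Put
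$$C_{j,l}:=C_{\theta_l(y_j)},\qquad\alpha_j:=\{l;\ g_j\in\crs(C_{j,l})\}\subset\{1,\ldots,M\}.$$
Then $\alpha_j=\alpha_0\circ\sigma^j$, and
\begin{equation}
\label{rare}
\mu(l\in\alpha_j\,|\,\Pi)\leq\varepsilon\qquad\mbox{for each fixed }l.
\end{equation}

Fix $n\geq2$. There are arbitrarily small $\xi$ with $g_0\exp\xi\in[w_0^{n-1}]$. So by (\ref{error}) there is $\xi\in\fg$ with
$$A^j\xi\in R_{w_j,g_j}\qquad\mbox{for }0\leq j<n.$$
By definable choice we take $\xi$ to be a Borel function of $(g_j,w_j)_{0\leq j<n}$. Let $l_j$ be the least index with $A^j\xi\in C_{j,l_j}$, and let $\Xi_n=(l_0,\ldots,l_{n-1})$.

Given $y_0$, the $nM$ sets $A^{-j}C_{j,l}$ are fixed, and $\Xi_n$ depends only on which of them contain $\xi$. They all belong to the single definable family $\{\xi;\ A'\xi\in C_\theta\}$, indexed by $\theta$ and by a linear map $A'$. By (T1),
$$H(\Xi_n|\Pi)\leq b\ln(nM).$$
If $l_j$ and $\alpha_j$ were independent given $\Pi$, the event $l_j\in\alpha_j$ would have probability at most $\varepsilon$ by (\ref{rare}). Pinsker's inequality, Jensen's inequality and Lemma \ref{pinsker} therefore give
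\begin{equation}
\label{crossing}
\sum_{j=0}^{n-1}\mu(l_j\in\alpha_j)\leq n\varepsilon+\sum_{j=0}^{n-1}\sqrt{I(\alpha_j;\Xi_n|\Pi)/2}=n\varepsilon+o(n).
\end{equation}

The event $l_j\in\alpha_j$ is determined by $g_j$, $l_j$ and $\Pi$. When it fails, $R_{w_j,g_j}$ meets $C_{j,l_j}$ without crossing it, so it contains this nonempty set. At most $\kappa$ of the sets $R_{i,g_j}$ can do so. Hence
$$H(w_j|g_j,l_j,\Pi)\leq\ln\kappa+\mu(l_j\in\alpha_j)\ln k.$$
Since $g_j$ is a function of $g_0$ and $w_0^{j-1}$, the chain rule and (\ref{crossing}) yield
$$H(w_0^{n-1}|g_0,\Pi)\leq H(\Xi_n|\Pi)+\sum_{j=0}^{n-1}H(w_j|g_j,l_j,\Pi)\leq n(\ln\kappa+\varepsilon\ln k)+o(n).$$

It remains to remove $\Pi$. Let $\gamma>\ln\kappa$. By the last estimate and martingale convergence, there are $n$ and a finite valued $\Pi$-measurable $\eta$ with $H(w_0^{n-1}|g_0,\eta)<n\gamma$. Cutting a word into $N$ blocks of length $n$, we get
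$$H(w_0^{Nn-1}|g_0)\leq H(\eta,\eta\circ\sigma^n,\ldots,\eta\circ\sigma^{(N-1)n})+Nn\gamma=o(N)+Nn\gamma,$$
and the result follows.
\end{proof}

We pass from measures to counting as in Misiurewicz's proof of the variational principle \cite{Mi}.

\begin{theorem}
\label{multiplicity}
If the sets $P_i$ are tame, each point lies in at most $\kappa$ of them, and the maps $T_i$ are left translates of one automorphism, then
$$\lim_{n\to\infty}\frac1n\ln\mult(n)\leq\ln\kappa.$$
\end{theorem}

\begin{proof}
Call the limit $\gamma$ and assume $\gamma>0$. By submultiplicativity, for each $n$ there is a point $g^{(n)}$ that lies in $\overline{[w]}$ for at least $\rme^{n\gamma}$ words $w$ of length $n$. Choose one of them uniformly at random and put $g_j=T_{w_0^{j-1}}(g^{(n)})$ for $0\leq j<n$. Extend $(g_j,w_j)$ to all $j\in\mathbb{Z}$ by a fixed element of $B\times\{1,\ldots,k\}$. Let $\rho_n$ be the law of this sequence, and let $\mu$ be a weak limit point of $\mu_n=\frac1n\sum_{j=0}^{n-1}\sigma^j_*\rho_n$. It is invariant. Each of the countably many conditions defining $\Sigma$ is closed and has $\mu_n$-probability tending to $1$, so $\mu(\Sigma)=1$.

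Fix $q\geq1$ and a finite Borel partition $\zeta$ of $B$ whose boundaries are null for the law of $g_0$ under $\mu$. The numbers $e_i=H_{\rho_n}(w_i|w_0^{i-1})$, $0\leq i<n$, lie in $[0,\ln k]$ and have sum at least $n\gamma$. Under $\rho_n$ the point $g_j$ is a function of $w_0^{j-1}$, so for $0\leq j\leq n-q$
$$H_{\rho_n}(w_j^{j+q-1}|\zeta(g_j))\geq e_j+\cdots+e_{j+q-1}.$$
Conditional entropy is concave in the measure. Averaging over $j$, we obtain
$$H_{\mu_n}(w_0^{q-1}|\zeta(g_0))\geq q\gamma-\frac{2q^2\ln k}{n}.$$
We pass to the limit $\mu$, and then refine $\zeta$ so that its diameter tends to zero. This gives $H_\mu(w_0^{q-1}|g_0)\geq q\gamma$ for every $q$. By Proposition \ref{measure}, $\gamma\leq\ln\kappa$.
\end{proof}

Let $\cyl(n,K)$ be the number of words of length $n$ whose cylinder meets $K$. The argument for the next corollary is the one of \cite{Bu1}.

\begin{corollary}
\label{count}
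Under the same hypotheses, every nonempty compact $K\subset G$ satisfies
$$\limsup_{n\to\infty}\frac1n\ln\cyl(n,K)\leq\htop(\psi,K)+\ln\kappa.$$
\end{corollary}

\begin{proof}
Fix $q$. Every point of $B$ has a neighborhood that meets at most $\mult(q)$ cylinders of length $q$. By compactness, there is $\delta>0$ such that the same holds for every set of diameter at most $2\delta$. Suppose that $\psi^j(S)$ has diameter at most $2\delta$ for $0\leq j\leq Nq$. For every word $w$ of length $j$, the set $T_w(S)$ is a left translate of $\psi^j(S)$ and has the same diameter. By induction over blocks of length $q$, the set $S$ meets at most $\mult(q)^N$ cylinders of length $Nq$. Thus
$$\cyl(Nq,K)\leq s(Nq,\delta,K)\mult(q)^N.$$
Also $\cyl(n+1,K)\leq k\cyl(n,K)$. So the growth rate is at most $\htop(\psi,K)+\frac1q\ln\mult(q)$, and we let $q\to\infty$.
\end{proof}

\begin{corollary}
Let $M$ be a connected homogeneous Riemannian manifold. Consider a map that is defined on finitely many disjoint tame subsets of $M$ and agrees on each of them with an isometry of $M$. Then the number of its itineraries of length $n$ is at most $\rme^{o(n)}$.
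\end{corollary}

\begin{proof}
Let $G$ be the isometry group and $o\in M$. The map $g\mapsto go$ is analytic, proper and onto. The preimages $P_i$ of the pieces are thus disjoint and tame, and the isometries lift to left translations with the same itineraries. Apply Corollary \ref{count} with $\psi=\mathrm{id}$, $\kappa=1$ and $K=B$.
\end{proof}

\section{Spanning Sets on Tame Pieces}

We return to the system (\ref{system}). Throughout this section $Q$ is compact and tame and $k:=\rinv(1,Q,Q)<\infty$. We fix controls $u^1,\ldots,u^k$ realizing this number and write $c_j=c_{u^j}$. The sets
$$Q_j:=\{g\in G;\ c_j([0,1])g\subset Q\}$$
cover $Q$. As the controls are only measurable, these sets need not be tame, and Section 3 does not apply to them. We will replace them by tame sets, at a cost that does not grow with the time horizon.

\subsection{Safe and Blocked Curves}

Fix an ultrafilter $p$ in the Boolean algebra of tame subsets of $Q$, that is, a type in the sense of model theory. A property holds {\bf for most $g$} if it holds on some member of $p$. Finitely many such properties hold simultaneously for most $g$. For a definable property, either it or its negation holds for most $g$.

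\begin{definition}
A set $C\subset\hG$ is {\bf safe} if $Cg\subset Q$ for most $g$. It is {\bf blocked} if $Cg\not\subset Q$ for most $g$.
\end{definition}

Each point is either safe or blocked. Finite unions of safe sets are safe, and a set with a blocked point is blocked. A curve may be neither safe nor blocked, but we will see that this is exceptional. All boxes below are bounded, and coordinates on a box are analytic near its closure.

\begin{lemma}
\label{limit}
Let $(N_g)_{g\in Q}$ be a definable family of subsets of a box, of dimension at most $d$. There is a compact definable set $N$ of dimension at most $d$ such that every compact set disjoint from $N$ is disjoint from $N_g$ for most $g$.
\end{lemma}

\begin{proof}
Let $N$ be the set of $x$ such that each open ball around $x$ meets $N_g$ for most $g$. Every other point has a ball that misses $N_g$ for most $g$. So $N$ is compact and the last assertion holds. Suppose $N\neq\emptyset$ and let $\delta>0$. For most $g$, the set $N_g$ lies in the $\delta$-neighborhood of $N$ and meets the $\delta$-ball around each point of a fixed finite $\delta$-net of $N$. Thus $N$ is a Hausdorff limit of sets $\overline{N_g}$, and (T3) applies.
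\end{proof}

\begin{lemma}
\label{generic}
Let $I\subset\R^n$ be an open box and $f$ an analytic map from a neighborhood of $\overline I$ to $\hG$. There is a compact definable set $N$ of dimension less than $n$ such that, for each compact connected $C\subset I\setminus N$, either $f(C)$ is safe or all its points are blocked.
\end{lemma}

\begin{proof}
Apply Lemma \ref{limit} to the boundaries of the sets $O_g=\{x\in I;\ f(x)g\notin Q\}$. For most $g$, the set $C$ is contained in $O_g$ or disjoint from it. Testing one point of $C$ shows that the same alternative holds for most $g$.
\end{proof}

Lie subgroups need not be closed, and they carry their own manifold structure.

\begin{proposition}
\label{decide}
Let $L\subset\hG$ be a connected Lie subgroup, $c:[0,1]\to L$ a Lipschitz curve and $a\in\hG$. For Haar almost every $b\in L$, the set $c([0,1])ba$ is safe or blocked.
\end{proposition}

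\begin{proof}
We may assume $n=\dim L\geq1$. In this proof we call $C\subset L$ safe or blocked if $Ca$ is, and we put $O_g=\{x\in L;\ xag\notin Q\}$.

Cover $L$ by countably many coordinate boxes $I$, and let $N_I$ be given by Lemma \ref{generic} for $f(x)=xa$. Outside a definable set of dimension at most $n-2$, the set $N_I\cap I$ is locally an analytic hypersurface. We cover this part by countably many smaller coordinate boxes $D\times[-1,1]\subset I$, with $D\subset\R^{n-1}$ open, in which $N_I$ is $D\times\{0\}$.

In such a box, let $D_g$ be the projection of $O_g\cap(D\times[-1,1])$ to $D$. Definable choice gives a definable family of functions $s_g:D_g\to[-1,1]$ whose graphs lie in $O_g$. The boundary of $D_g$ and the discontinuities of $s_g$ form a set $N'_g$ of dimension at most $n-2$. Let $N'$ be given by Lemma \ref{limit} for this family. We denote by $\Gamma$ the union of all the sets $(N'\cap D)\times\{0\}$ and of the exceptional parts of the sets $N_I\cap I$. It is a countable union of submanifolds of dimension at most $n-2$.

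For a submanifold $S\subset L$, consider the locally Lipschitz map
$$\Phi:[0,1]\times S\to L,\qquad\Phi(t,y)=c(t)^{-1}y.$$
If $\dim S\leq n-2$, its image is null. If $\dim S=n-1$, the area formula shows that the image of the following set is null: the set of $(t,y)$ such that $t\in\{0,1\}$, or $c$ is not differentiable at $t$, or $d\Phi$ is singular at $(t,y)$. The last condition means that the curve $c(\cdot)\Phi(t,y)$ is tangent to $S$ at time $t$. So for almost every $b$ the curve $x(t)=c(t)b$ avoids $\Gamma$, and it meets the hypersurfaces $D\times\{0\}$ only at interior times at which it is differentiable and transversal.

Fix such a $b$ and suppose that $x([0,1])$ is not blocked. Then none of its points is blocked. By compactness, it suffices to find a safe neighborhood of each point $x(t_0)$. Take a box $I$ containing it. If $x(t_0)\notin N_I$, Lemma \ref{generic} gives such a neighborhood.

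Otherwise $x(t_0)=(z,0)$ in one of the smaller boxes, with $z\notin N'$. Let $D'\subset D\setminus N'$ be a closed ball around $z$. By transversality, for some $\varepsilon>0$ a short arc of $x$ runs inside $D'\times[-1,1]$ between the sets $D'\times[-1,-\varepsilon]$ and $D'\times[\varepsilon,1]$. These two sets contain points that are not blocked, so they are safe by Lemma \ref{generic}.

Since $D'$ misses $N_g'$ for most $g$, there are two cases. In the first, for most $g$ we have $D'\subset D_g$ and $s_g$ is continuous on $D'$. Then also $|s_g|<\varepsilon$ on $D'$ for most $g$. By the intermediate value theorem the arc meets the graph of $s_g$, hence $O_g$. So the curve is blocked, a contradiction. In the second case $D'\cap D_g=\emptyset$ for most $g$, and $D'\times[-1,1]$ is a safe neighborhood of $x(t_0)$.
\end{proof}

\subsection{A Bound Independent of Time}

For $a\in\hG$ and an integer $n\geq0$ define
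$$r_p(a,n):=\min_{P\in p}\rinv(n,aP\cap Q,Q).$$
We have $r_p(a,0)\leq1$, and $r_p(a,n)=0$ if $a$ is blocked.

\begin{lemma}
\label{steps}
\begin{itemize}
\item[(a)] If $c_u([0,t])a$ is safe, then $r_p(a,n)\leq r_p(c_u(t)a,n)$. If moreover $t=1$, then $r_p(a,n+1)\leq r_p(c_u(1)a,n)$.
\item[(b)] Suppose that $c_j([0,1])a$ is blocked for all $j$ outside a set $J\subset\{1,\ldots,k\}$. Then, for any times $t_j\in[0,1]$,
$$r_p(a,n)\leq\sum_{j\in J}r_p(c_j(t_j)a,n).$$
\end{itemize}
\end{lemma}

\begin{proof}
Take $P\in p$ so small that it attains the minima on the right and that the hypothesis holds for all $g\in P$. In (a), apply $u$ until time $t$ and continue with a minimal set of controls for $c_u(t)aP$. In (b), each point of $aP\cap Q$ lies in some $Q_j$, and necessarily $j\in J$. The control $u^j$ carries it within $Q$ to $c_j(t_j)aP\cap Q$, and we continue with a minimal set of controls for that set.
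\end{proof}

We say that $E\subset\hG$ is {\bf $d$-small} if it is covered by countably many embedded analytic submanifolds of dimension at most $d$, or equivalently by countably many tame sets of dimension at most $d$. Only the empty set is $(-1)$-small. Translates and countable unions of $d$-small sets are $d$-small. The next lemma will show that the branching in Lemma \ref{steps}(b) is needed only when a dimension is gained.

\begin{lemma}
\label{tangent}
Let $Z\subset\hG$ be a connected analytic submanifold of dimension $d$, and let $\fh$ be the Lie algebra of the right invariant vector fields tangent to $Z$. Let $E$ be $d$-small and $u\in\UC$. If
$$\{a\in Z;\ c_u([0,1])a\subset E\}$$
is not $(d-1)$-small, then $V_{u(t)}\in\fh$ for almost every $t\in[0,1]$.
\end{lemma}

\begin{proof}
Write $c=c_u$, and cover $E$ by analytic submanifolds $Z_1,Z_2,\ldots$ of dimension at most $d$. For each $t$, some set $Z\cap c(t)^{-1}Z_l$ is not $(d-1)$-small. Near each of its points this set is the zero set of analytic functions on $Z$, so it has interior in $Z$. Therefore $[0,1]$ is covered by the countably many sets
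$$I_{U,l}=\{t;\ c(t)U\subset Z_l\},$$
where $U$ runs over a countable base of nonempty open subsets of $Z$.

Almost every $t$ is a non-isolated point of some $I_{U,l}$ and satisfies $\dot c(t)=V_{u(t)}(c(t))$. Fix such a $t$, and let $a\in U$. For $s\in I_{U,l}$ the point $c(t)^{-1}c(s)a$ lies in $c(t)^{-1}Z_l$. This submanifold contains $U$ and has dimension at most $d$, so its tangent space at $a$ is $T_aZ$. Differentiating at $s=t$, we see that the right invariant field $\Ad(c(t)^{-1})V_{u(t)}$ is tangent to $Z$ on $U$. By analyticity it lies in $\fh$.

Thus the left logarithmic derivative of $c$ lies in $\fh$ almost everywhere, and $c$ stays in the connected subgroup with Lie algebra $\fh$. Hence $V_{u(t)}\in\Ad(c(t))\fh=\fh$ almost everywhere.
\end{proof}

\begin{proposition}
\label{drop}
For $\lambda\geq1$ let $E_\lambda=\{a\in\hG;\ r_p(a,n)>\lambda\mbox{ for some }n\}$. If $d\geq0$ and $E_\lambda$ is $d$-small, then $E_{k\lambda}$ is $(d-1)$-small.
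\end{proposition}

\begin{proof}
We show by induction on $n$ that $E'_n=\{a;\ r_p(a,n)>k\lambda\}$ is $(d-1)$-small. The set $E'_0$ is empty. Assume the claim for $n$.

The set $E'_{n+1}$ lies in $E_\lambda$ and has no blocked point. By Lemma \ref{generic} it is covered, up to a $(d-1)$-small set, by countably many safe connected analytic submanifolds of dimension $d$. Fix one of them, $Z$. It suffices to show that $E'_{n+1}\cap Z$ is $(d-1)$-small.

Let $\fh$ be as in Lemma \ref{tangent} and $\Omega_Z=\{v\in\Omega;\ V_v\in\fh\}$. Let $L$ be the connected subgroup whose Lie algebra is generated by the fields $V_v$ with $v\in\Omega_Z$. It is trivial if $\Omega_Z$ is empty. Call an index $j$ {\it tangent} if $u^j(t)\in\Omega_Z$ for almost every $t\in[0,1]$. In that case $c_j|_{[0,1]}$ is a Lipschitz curve in $L$. Put
$$B_j=\left\{\begin{array}{ll}\{a\in Z;\ c_j(1)a\in E'_n\}&\mbox{ if $j$ is tangent,}\\[2pt]
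\{a\in Z;\ c_j([0,1])a\subset E_\lambda\}&\mbox{ otherwise.}\end{array}\right.$$
By the induction hypothesis and Lemma \ref{tangent}, $B=\bigcup_jB_j$ is $(d-1)$-small.

The Lie algebra of $L$ lies in $\fh$, so $Z$ is analytically foliated by open pieces of cosets $La$. Cover $Z$ by countably many foliated boxes. In each of them, $B$ is covered by countably many definable sets of dimension less than $d$. For each of these sets, the plaques that it meets in full dimension form a set of dimension less than $d$, by the formula for the dimension of fibers. It meets all other plaques in null sets. Consequently, every $a\in Z$ outside a $(d-1)$-small set has the following property: there is an open neighborhood $U$ of the identity in $L$ such that $Ua\subset Z$ and $ba\notin B$ for almost every $b\in U$. We claim that such a point $a$ is not in $E'_{n+1}$.

The fields $V_v$, $v\in\Omega_Z$, satisfy the Lie algebra rank condition on $U$. By Krener's theorem \cite{Kr}, the set of points that they reach from the identity without leaving $U$ has nonempty interior in $L$. Using Proposition \ref{decide}, we choose $b$ in this set so that $a'=ba\notin B$ and so that $c_j([0,1])a'$ is safe or blocked for every tangent $j$. (If $L$ is trivial, then $a'=a$.) Since $Z$ is safe, Lemma \ref{steps}(a) gives
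$$r_p(a,n+1)\leq r_p(a',n+1).$$

If $c_j([0,1])a'$ is safe for some tangent $j$, then Lemma \ref{steps}(a) and $a'\notin B_j$ give
$$r_p(a',n+1)\leq r_p(c_j(1)a',n)\leq k\lambda.$$
Otherwise $c_j([0,1])a'$ is blocked for all tangent $j$. For every other $j$ there is $t_j\in[0,1]$ with $c_j(t_j)a'\notin E_\lambda$, because $a'\notin B_j$. Then Lemma \ref{steps}(b) gives $r_p(a',n+1)\leq k\lambda$ again. This proves the claim.
\end{proof}

\begin{theorem}
\label{pieces}
Let $Q$ be compact and tame with $k=\rinv(1,Q,Q)<\infty$, and let $\kappa=k^{\dim G+2}$. For every integer $\tau\geq1$ there is a finite partition of $Q$ into tame sets $P$ with $\rinv(\tau,P,Q)\leq\kappa$.
\end{theorem}

\begin{proof}
For any ultrafilter $p$, the set $E_1\subset\hG$ is $(\dim G+1)$-small. Applying Proposition \ref{drop} $\dim G+2$ times gives $E_\kappa=\emptyset$. Taking for $a$ the identity, we see that $p$ contains a set $P$ with $\rinv(\tau,P,Q)\leq\kappa$.

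If no finite family of tame sets with this property covered $Q$, their complements would lie in a common ultrafilter, which is impossible by the above. So there is a finite cover. The property passes to subsets, and we refine the cover to a partition.
\end{proof}

\section{Upper and Lower Bounds}

We now place both invariance entropies between two copies of $\htop(\psi^*,K)$.

\subsection{Upper Bound}

\begin{theorem}
\label{upper}
Let $Q$ be compact and tame with $\hinv(Q)<\infty$. For every nonempty compact $K\subset Q$,
$$\hinv(K,Q)\leq\htop(\psi^*,K).$$
\end{theorem}

\begin{proof}
Fix an integer $\tau\geq1$ and take the partition of Theorem \ref{pieces}. For each piece $P$ choose controls $u_{P,1},\ldots,u_{P,\kappa}$ such that every point of $P$ is kept in $Q$ on $[0,\tau]$ by one of them. We use the pairs $i=(P,l)$ as letters and put
$$P_i=P,\qquad T_i=\phi(\tau,\cdot,u_{P,l}).$$
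Each point lies in at most $\kappa$ of the sets $P_i$. By (\ref{solution}), each $T_i$ is a left translate of $\psi=\psi^*_\tau$.

Every $g\in K$ is kept in $Q$ on $[0,n\tau]$ by a concatenation of $n$ of these controls whose word $w$ satisfies $g\in[w]$. Hence $\rinv(n\tau,K,Q)\leq\cyl(n,K)$. Since $\rinv$ is monotone in time and $\htop(\psi^*_\tau,K)\leq\tau\htop(\psi^*,K)$, Corollary \ref{count} gives
$$\hinv(K,Q)\leq\htop(\psi^*,K)+\frac{\ln\kappa}{\tau}.$$
The number $\kappa$ does not depend on $\tau$, and we let $\tau\to\infty$.
\end{proof}

\subsection{Lower Bound}

The lower bound combines the volume argument of \cite{DS2} with that of \cite{Bo}, so that $K$ may have measure zero. Let $G^-$ be the connected subgroup corresponding to the eigenvalues of $\DC^*$ with negative real part, and let $\pi:G\to G/G^-$ be the projection. We use the following facts from Section 4.2 of \cite{DS2}. The subgroup $G^-$ is closed. The space $G/G^-$ has an invariant measure $\mu$, and $d_G$ is obtained by integrating the Haar measure $d_{G^-}$ of the fibers against $\mu$. The flow induced by $\psi_t^*$ on $G/G^-$ multiplies the measure of each Borel set by $\rme^{t\Lambda}$.

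\begin{proposition}
\label{lower}
For every admissible pair $(K,Q)$ with $Q$ compact,
$$\hout(K,Q)\geq\htop(\psi^*,K).$$
\end{proposition}

\begin{proof}
For $C\subset G$ put $D_\tau(C)=\{x;\ \psi_t^*(x)\in C\mbox{ for }0\leq t\leq\tau\}$. If $C$ is compact, the facts above give
\begin{equation}
\label{large}
d_G(D_\tau(C))\leq d_{G^-}(C^{-1}C\cap G^-)\,\mu(\pi(D_\tau(C)))\leq\mathrm{const}\cdot\rme^{-\tau\Lambda}.
\end{equation}

Let $B_\delta$ be the open ball of radius $\delta\leq1$ around $e$. Split $\fg$ into the sums $\fg_\lambda$ of generalized eigenspaces of $\DC^*$ with real part $\lambda$. For each $\eta>0$ there is $c>0$ such that, for all $\tau$, the set $D_\tau(B_\delta)$ contains the exponential of the product of the balls of radius $c\,\rme^{-(\max\{\lambda,0\}+\eta)\tau}$ in the spaces $\fg_\lambda$. Hence
\begin{equation}
\label{small}
d_G(D_\tau(B_\delta))\geq\rme^{-\tau\Lambda-o(\tau)}.
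\end{equation}

Let $Q'$ be the closed $1$-neighborhood of $Q$ and $C=(Q')^{-1}Q'\overline{B_1}$. Let $S\subset K$ be a maximal set any two points of which are at distance at least $2\delta$ under some $\psi^*_t$, $t\in[0,\tau]$. Then $|S|\geq s(\tau,2\delta,K)$, and the sets $gD_\tau(B_\delta)$, $g\in S$, are disjoint. If one control $u$ keeps both $g$ and $g'$ in $Q'$ on $[0,\tau]$, then by (\ref{solution})
$$\psi_t^*((g')^{-1}g)=\phi(t,g',u)^{-1}\phi(t,g,u)\in(Q')^{-1}Q',$$
and so $gD_\tau(B_\delta)\subset g'D_\tau(C)$. Therefore, for $\varepsilon\leq1$,
$$s(\tau,2\delta,K)\leq\rinv(\tau,\varepsilon,K,Q)\,\frac{d_G(D_\tau(C))}{d_G(D_\tau(B_\delta))}.$$
By (\ref{large}) and (\ref{small}) the quotient is at most $\rme^{o(\tau)}$, and the result follows.
\end{proof}

We can now state the main result.

\begin{theorem}
\label{main}
Consider the affine system (\ref{system}) on a connected Lie group $G$, and let $Q\subset G$ be a compact tame set with $\hinv(Q)<\infty$. Then every nonempty compact $K\subset Q$ satisfies
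$$\hinv(K,Q)=\hout(K,Q)=\htop(\psi^*,K).$$
If $d_G(K)>0$, the common value is $\sum_{\lambda_{\DC^*}>0}\lambda_{\DC^*}$. In particular, every compact tame set $Q$ with nonempty interior satisfies
$$\hinv(Q)=\infty\qquad\mbox{ or }\qquad\hinv(Q)=\sum_{\lambda_{\DC^*}>0}\lambda_{\DC^*}.$$
\end{theorem}

\begin{proof}
The pair $(K,Q)$ is admissible. Proposition \ref{lower} and Theorem \ref{upper} give
$$\htop(\psi^*,K)\leq\hout(K,Q)\leq\hinv(K,Q)\leq\htop(\psi^*,K).$$
The remaining assertions follow from (\ref{dasilva}).
\end{proof}

\begin{remark}
Suppose that a feedback with sampling period $\tau$ and finitely many disjoint tame quantization cells keeps invariant a compact set $Q$ with interior points, which is the union of the cells. By Corollary \ref{count} with $\kappa=1$ and Theorem \ref{main}, the number of symbol strings of length $n$ that it produces is $\rme^{n\tau\Lambda+o(n)}$. So the strings of every such feedback grow at the optimal rate, however large its alphabet is.
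\end{remark}

\begin{remark}
Let $H\subset G$ be a compact subgroup invariant under $\psi^*$. Taking preimages under $G\to G/H$ preserves compactness, tameness and both invariance entropies. Hence the equality $\hinv=\hout$ of Theorem \ref{main} also holds for the induced system on $G/H$. Example \ref{bilinear} shows that it can fail for noncompact $H$.
\end{remark}

\subsection{Examples}

The following examples show that the hypotheses of Theorem \ref{main} cannot be dropped. In all of them $\Omega=[-1,1]$.

\begin{example}
{\it A convex body that is not tame.} On $\mathbb{C}\times\R\times\R=\R^4$ consider the linear system
$$\dot\zeta=(-1+i)\zeta,\qquad\dot\rho=-2\rho,\qquad\dot y=u,$$
for which $\Lambda=0$. For $0<r\leq1$ and $0\leq\theta<2\pi$ let
$$f(r\rme^{i\theta})=\sin(\theta/2)\cos\bigl(\rme^{-\theta}/r\bigr).$$
This function is continuous. Along a trajectory, $r\rme^\theta$ is constant between the passages through $\theta=0$, where $f$ vanishes. So $t\mapsto f(\zeta(t))$ is $\frac12$-Lipschitz. Let $Q$ be the closed convex hull of
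$$Q_0=\{(\zeta,|\zeta|^2,y);\ 0<|\zeta|\leq1,\ |y-f(\zeta)|\leq\tfrac14\}.$$
It is compact and has interior points. We claim that
$$\hout(Q,Q)=0<\frac{\ln2}{2\pi}\leq\hinv(Q)\leq4\ln2.$$

For the upper bound, allow all real constant inputs for a moment. Given $x\in Q_0$, put $v=-4(y-f(\zeta))\in[-1,1]$. Under the input $v+s$ with $|s|\leq\frac12$, and for $0\leq t\leq\frac14$,
$$|y(t)-f(\zeta(t))|\leq\tfrac14(1-4t)+t=\tfrac14.$$
The pairs $(x,v)\in Q\times[-1,1]$ with $\phi(t,x,v+s)\in Q$ for all such $s$ and $t$ form a compact convex set. Its projection contains $Q_0$, hence $Q$. Each $v\in[-1,1]$ is within $\frac12$ of one of the two controls $\pm\frac12$. Therefore $\rinv(\frac14,Q,Q)\leq2$. The upper bound follows from (\ref{rate}), and the value of the outer entropy from (\ref{dasilva}).

For the lower bound, note that by strict convexity of the paraboloid, the points of $Q$ with $\rho=|\zeta|^2>0$ are exactly those of $Q_0$. So a trajectory in $Q$ that starts at $(r,r^2,0)$, $0<r\leq1$, stays in $Q_0$. At time $t_j=(2j+1)\pi$ it has $f(\zeta(t_j))=\cos(\rme^{2\pi j}/r)$. The sets $\{\pm\cos\geq\frac12\}$ are $2\pi$-periodic unions of intervals of length $2\pi/3$, and $\rme^{2\pi}>4$. By nested intervals, for any signs $\epsilon_0,\ldots,\epsilon_{n-1}$ there is $r$ with $\epsilon_j\cos(\rme^{2\pi j}/r)\geq\frac12$ for all $j<n$. A control that serves this point must have $\epsilon_j\int_0^{t_j}u\geq\frac14$ for all $j<n$. Hence $\rinv(2\pi n,Q,Q)\geq2^n$.
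\end{example}

\begin{example}
\label{bilinear}
{\it A control vector field that is not right invariant.} Consider
$$\dot z=-z,\qquad\dot x=uz,\qquad Q=\{(z,x);\ |x|\leq z\leq1\}.$$
This combines the fading input of \cite{Yao} with the triangle of \cite[Example 1]{KR}. The origin is fixed, and elsewhere $s=x/z$ solves $\dot s=s+u$ and has to stay in $[-1,1]$. The controls $\pm1$ suffice up to time $\ln2$, while on $[0,\tau]$ one control serves an interval of slopes of length at most $2\rme^{-\tau}$. So $\hinv(Q)=1$.

On the other hand, if we keep the state in $Q$ until a time $t_0$ and then put $u=0$, it stays within $2\rme^{-t_0}$ of the origin. So $\hout(Q,Q)=0$. This system is induced by a linear system on the Heisenberg group, which acts transitively on the plane through $\partial_z$, $z\partial_x$ and $\partial_x$.
\end{example}

\begin{example}
{\it Finite entropy for $K$ only.} Take the same triangle $Q$, the linear system $\dot z=-z$, $\dot x=u$, and $K=Q\cap\{z\geq\frac12\}$. The control $u=-x_0\rme^{-t}$ keeps $(z_0,x_0)\in Q$ in $Q$, so $\hout(K,Q)=0$ by (\ref{dasilva}).

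On the side $z=1$, one control serves on $[0,\tau]$ an interval of length at most $2\rme^{-\tau}$. Conversely, let $(z_0,x_0)\in K$ with $x_0\geq0$. Round $x_0$ up to a point $\hat x$ of a grid in $[0,1]$ with mesh at most $\frac12\rme^{-\tau}$, and use $u=-\hat x\rme^{-t}$. For $t\leq\tau$ we get
$$-z(t)\leq-\tfrac12\rme^{-\tau}\leq x(t)\leq x_0\rme^{-t}\leq z(t).$$
The case $x_0<0$ is symmetric. Hence $\hinv(K,Q)=1$. By Theorem \ref{main}, $\hinv(Q)=\infty$, so the infinite alternative does occur for controlled invariant polytopes.
\end{example}

\begin{thebibliography}{99}

\bibitem{AN} T. M. Adams and A. B. Nobel, {\it Uniform approximation of Vapnik--Chervonenkis classes}, Bernoulli 18 (2012), 1310--1319.

\bibitem{Bo} R. Bowen, {\it Entropy for group endomorphisms and homogeneous spaces}, Trans. Amer. Math. Soc. 153 (1971), 401--414.

\bibitem{Bu1} J. Buzzi, {\it Intrinsic ergodicity of affine maps in $[0,1]^d$}, Monatsh. Math. 124 (1997), 97--118.

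\bibitem{Bu2} J. Buzzi, {\it Piecewise isometries have zero topological entropy}, Ergodic Theory Dynam. Systems 21 (2001), 1371--1377.

\bibitem{CGS} A. Chernikov, D. Galvin and S. Starchenko, {\it Cutting lemma and Zarankiewicz's problem in distal structures}, Selecta Math. 26 (2020); arXiv:1612.00908.

\bibitem{CS} A. Chernikov and P. Simon, {\it Externally definable sets and dependent pairs II}, Trans. Amer. Math. Soc. 367 (2015), 5217--5235.

\bibitem{ClSh} K. L. Clarkson and P. W. Shor, {\it Applications of random sampling in computational geometry, II}, Discrete Comput. Geom. 4 (1989), 387--421.

\bibitem{CCS} F. Colonius, J. A. N. Cossich and A. J. Santana, {\it Bounds for invariance pressure}, J. Differential Equations 268 (2020); arXiv:1904.04768.

\bibitem{CK} F. Colonius and C. Kawan, {\it Invariance entropy for control systems}, SIAM J. Control Optim. 48 (2009), 1701--1721.

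\bibitem{DS1} A. Da Silva, {\it Outer invariance entropy for linear systems on Lie groups}, SIAM J. Control Optim. 52 (2014), 3917--3934.

\bibitem{DS2} A. Da Silva, {\it Affine systems on Lie groups and outer invariance entropy}, arXiv:1508.05125 (2015).

\bibitem{DSK} A. Da Silva and C. Kawan, {\it Invariance entropy of hyperbolic control sets}, Discrete Contin. Dyn. Syst. 36 (2016), 97--136.

\bibitem{vdD} L. van den Dries, {\it Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.

\bibitem{vdD2} L. van den Dries, {\it Limit sets in o-minimal structures}, in: O-minimal Structures (Lisbon, 2003), Cuvillier, 2005, 172--215.

\bibitem{vdDM} L. van den Dries and C. Miller, {\it On the real exponential field with restricted analytic functions}, Israel J. Math. 85 (1994), 19--56.

\bibitem{Gl} E. Glasner, {\it Ergodic Theory via Joinings}, American Mathematical Society, 2003.

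\bibitem{GH} E. Gutkin and N. Haydn, {\it Topological entropy of generalized polygon exchanges}, Bull. Amer. Math. Soc. 32 (1995), 50--56.

\bibitem{Ka1} C. Kawan, {\it Invariance Entropy for Control Systems}, doctoral thesis, Universit\"at Augsburg, 2009.

\bibitem{Ka2} C. Kawan, {\it Invariance entropy of control sets}, SIAM J. Control Optim. 49 (2011), 732--751.

\bibitem{Ka3} C. Kawan, {\it Invariance Entropy for Deterministic Control Systems: An Introduction}, Lecture Notes in Math. 2089, Springer, 2013.

\bibitem{Ke} A. S. Kechris, {\it Classical Descriptive Set Theory}, Springer, 1995.

\bibitem{Kr} A. J. Krener, {\it A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems}, SIAM J. Control 12 (1974), 43--52.

\bibitem{KR} B. Kruglikov and M. Rypdal, {\it Entropy via multiplicity}, Discrete Contin. Dyn. Syst. 16 (2006), 395--410; arXiv:math/0505019.

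\bibitem{LS} J.-M. Lion and P. Speissegger, {\it A geometric proof of the definability of Hausdorff limits}, Selecta Math. 10 (2004), 377--390.

\bibitem{Mi} M. Misiurewicz, {\it A short proof of the variational principle for a $\mathbb{Z}_+^N$ action on a compact space}, Ast\'erisque 40 (1976), 147--157.

\bibitem{NEMM} G. N. Nair, R. J. Evans, I. M. Y. Mareels and W. Moran, {\it Topological feedback entropy and nonlinear stabilization}, IEEE Trans. Automat. Control 49 (2004), 1585--1597.

\bibitem{Yao} S. Yao, {\it Invariance entropy in the dust}, arXiv:2607.02279 (2026).

\end{thebibliography}

\end{document}
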